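# The price of adaptation in sliding mode control: order-optimal accuracy and chattering for an unknown disturbance rate and a dead-time actuator of unknown speed

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far gain adaptation can reduce chattering. The sliding variable obeys $\dot S=v+d$ and is measured without noise. Here $v$ is the output of a stable linear actuator with time scale $\mu$, and $L$ is an ultimate bound on $\|\dot d\|$. If either $L$ or $\mu$ is known, an ultimate error of order $L\mu^2$ and a chattering amplitude of order $L\mu$ are attainable. For actuators with dead time, we characterize up to constant factors what is attainable when both are unknown. A specification with power-type growth in $L$ can be met by some causal controller if and only if it allows

$$\text{error } L\mu^2+\varphi^{-1}(L\mu)\qquad\text{and}\qquad\text{chattering } L\mu+\varphi(L\mu^2)$$

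for an increasing function $\varphi$ of power-type growth. Each such pair is attained by an adaptive-gain super-twisting law with test pulses. The law needs a dimensionless bound on the actuator's shape and uses $\dot S$ in its switching logic. No controller with a uniformly continuous command attains such a pair for all $L$ and $\mu$.

## 1. Introduction

Sliding mode control, and the super-twisting algorithm in particular [2, 3], rejects disturbances exactly when the actuator is ideal. A real actuator causes chattering, with an amplitude that grows with the control gains [4–6]. For gains chosen from a known disturbance bound, the effect is well understood. Levant and Fridman [5] proved that homogeneous controllers of sliding order $r$ have error $O(\mu^r)$.

When the bound is unknown, the gains are adapted, with the aim of keeping them small and so limiting chattering. Existing laws raise and lower the gains according to the error [7, 8], follow the equivalent control [9, 10], use barrier functions [11], or count switchings [12]. Zhang, Zhang and Dong [1] developed scalar and multivariable adaptive generalized super-twisting laws for a fixed-wing UAV. Their stated advantages are that no disturbance bound is needed and that chattering is attenuated. Three questions remain.

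- The proofs in [1] assume an ideal actuator, for which actuator-induced chattering does not occur. How much of it can adaptation remove?
- The first attitude gain in [1] grows whenever $S\ne0$, so a persistent oscillation drives it to infinity. Can another adaptation law repair this within the same structure?
- An oscillation may mean that the gain is too small for the disturbance, or too large for the actuator. What does it cost to tell these apart?

Difficulties of particular adaptive laws under unmodelled dynamics or sampling are known [13, 14]. So are lower bounds for all causal controllers at a given sampling period; see [15]. We know of no earlier characterization in which both the disturbance rate and the actuator speed are unknown. Our contributions concern ultimate bounds, time-dependent disturbances and noise-free measurements.

1. For actuators with dead time, we prove a trade-off that binds every causal controller. Low chattering with a slow actuator forces a large error with a fast one (Theorem 1).
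2. We show that a uniformly continuous command cannot attain the optimal bounds (Theorem 2). For the multivariable structure of [1], no gain law is both convergent for all Lipschitz disturbances with an ideal actuator and able to keep its signals and gain rate bounded under dead time (Theorem 3).
3. We construct an adaptive super-twisting law that matches the lower bounds in every dimension. Its gain is ultimately at most a constant times $L$ (Theorem 4). This gives a necessary and sufficient condition for a specification of power-type growth to be attainable (Theorem 5).

Several ideas are borrowed. Theorem 1(a) uses the familiar pair of mirrored disturbances, as in [15]. The price of adaptation resembles Lepskii's phenomenon in statistics [16]. Theorem 3 is inspired by evasion games [17]. The controller draws on step-response tuning [18] and integral sliding manifolds [19].

Section 2 gives the model and preliminaries. Section 3 contains the lower bounds, the design and the characterization. Examples and conclusions follow in Sections 4 and 5.

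## 2. Problem formulation

### 2.1. Sliding-variable model

After the known terms are cancelled, both sliding variables in [1] satisfy $\dot S=u+d$, with dimension $n=3$ for attitude and $n=1$ for airspeed. We keep the time-dependent disturbance and insert an actuator:

$$\dot S=v+d,\qquad v=g_\mu*u,\qquad g_\mu(t)=\mu^{-1}g(t/\mu).\tag{1}$$

Here $S,u,v,d\in\mathbb R^n$, $\mu>0$, and $u=0$ for $t<0$. Write

$$\langle f\rangle=\lim_{T\to\infty}\operatorname*{ess\,sup}_{t\ge T}\|f(t)\|.$$

**Assumption 1.** The kernel $g:\mathbb R\to\mathbb R^{n\times n}$ is integrable, has bounded variation and vanishes on $(-\infty,0)$. It satisfies

$$\int g(\theta)\,d\theta=I,\qquad \int e^{\theta}\,\|dg(\theta)\|\le M.$$

We say that $g$ has *dead time* if it vanishes on $(-\infty,\theta_0)$ for some $\theta_0\in(0,1]$.

**Assumption 2.** The disturbance $d$ is Lipschitz on $[0,\infty)$ and $\langle\dot d\rangle\le L$, where $L>0$. We set $d=d(0)$ for $t<0$.

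**Remark 1.** With a suitable choice of $\mu$ and $M$, Assumption 1 covers every stable, strictly proper rational actuator of unit static gain, with or without delay. Assumption 2 bounds only the eventual rate. A controller must therefore recover from a temporary large disturbance, which is the purpose of decreasing gains in [1].

### 2.2. Performance indices

A *controller* is a causal map from $S$ to a locally bounded measurable command $u$. It may be nonlinear, time-varying and of unlimited memory. It may depend on $g$, but not on $L$ or $\mu$. For set-valued laws all Filippov solutions are counted, and lower bounds apply through any causal selection.

A *run* for $(L,\mu)$ is a closed-loop solution $(S,u,d)$ on $[0,\infty)$ under Assumption 2, with arbitrary $S(0)$. The *error* and the *chattering amplitude* are

$$A(L,\mu)=\sup_{\rm runs}\langle S\rangle,\qquad U(L,\mu)=\sup_{\rm runs}\max\{\langle u+d\rangle,\langle v+d\rangle\}.$$

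Thus $U$ measures how far the command and the actuator output stray from the equivalent control $-d$. Both indices are set to $\infty$ if, for some admissible data, a solution fails to exist or to extend to $[0,\infty)$.

*Control objective:* find which bounds on $A$ and $U$ a single controller can satisfy, and construct a controller that satisfies them.

### 2.3. Preliminaries

**Definition 1.** A function $\varphi:(0,\infty)\to(0,\infty)$ is *regular*, with exponents $0<p\le1\le q$, if

$$\lambda^p\varphi(a)\le\varphi(\lambda a)\le\lambda^q\varphi(a)\qquad(a>0,\ \lambda\ge1).$$

This is the meaning of power-type growth. A regular function is an increasing bijection, and $\varphi^{-1}(\lambda\beta)\le\lambda^{1/p}\varphi^{-1}(\beta)$ for $\lambda\geq1$.

**Notation.** Norms are Euclidean, $\mathbf e_1$ is a fixed unit vector, and $\lceil x\rfloor^\rho=\|x\|^{\rho-1}x$. The value $\lceil0\rfloor^0$ is any vector in the closed unit ball. We use the standard inequality $\|\lceil x\rfloor^{1/2}-\lceil y\rfloor^{1/2}\|^2\le2\|x-y\|$.

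**Proposition 1.** *Under Assumption 1, $\|g(\theta)\|\le Me^{-\theta}$ and $1\le\int e^\theta\|g\|\,d\theta\le M$. Let $f$ be measurable, locally bounded and constant for $t<0$. Then, almost everywhere,*

$$(g_\mu*f)'(t)=\frac1\mu\int dg(\theta)f(t-\mu\theta)=\frac1\mu\int dg(\theta)\,[f(t-\mu\theta)-f(t)].\tag{2}$$

*If $f$ is bounded, then $\langle(g_\mu*f)'\rangle\le M\langle f\rangle/\mu$. If it is also uniformly continuous on $[0,\infty)$, then $\langle(g_\mu*f)'\rangle=o(1/\mu)$ as $\mu\to0$. If $f$ is Lipschitz on $[0,\infty)$, then $\langle(g_\mu*f)'\rangle\le M\langle\dot f\rangle$. In these cases $g_\mu*f$ is Lipschitz.*

*Proof.* The bounds on $g$ follow from $g(\theta)=-\int_{(\theta,\infty)}dg$ and Fubini's theorem. Formula (2) uses $\int dg=0$. In the Lipschitz case, the derivative equals $g_\mu*\dot f$ plus $g_\mu(t)$ times the jump of $f$ at $0$. The limits follow by dominated convergence. ∎

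The next estimate uses a standard Lyapunov function made of an energy and a cross term; compare [20].

**Proposition 2.** *Let $k>0$, $\|\dot d\|\le k/12$, and*

$$\dot x=k\big(-\lceil x\rfloor^{1/2}+y+\nu\big),\qquad \dot y=-k\lceil x\rfloor^0+\dot d.\tag{3}$$

*Put $E=\|x\|+\|y\|^2/2$ and $H=(E^{3/2}-x^Ty/2)^{1/3}$. Then $0.8\sqrt E\le H\le1.1\sqrt E$, and*

$$H(t)\le\max\Big\{H(t')-\frac{k(t-t')}{30},\ 20\sup_{[t',t]}\|\nu\|\Big\}\qquad(t\ge t').$$

*Proof.* The comparison with $\sqrt E$ follows from $|x^Ty|\le(2E/3)^{3/2}$. Almost everywhere,

$$\dot E/k\le-\|x\|^{1/2}+\|\nu\|+\|y\|/12,$$

$$(x^Ty)'/k\ge\tfrac12\|y\|^2-\tfrac32\|x\|-\|\nu\|\|y\|-\|x\|/12.$$

These also hold almost everywhere on $\{x=0\}$, where $\dot x=0$ and $y=-\nu$. Hence

$$(H^3)'/k\le-E/2+2.21\sqrt E\,\|\nu\|+0.22E.$$

If $H>20\|\nu\|$, the right side is at most $-E/8$, and so $\dot H\le-k/30$. ∎

## 3. Main results

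Assumptions 1 and 2 are in force throughout.

### 3.1. Lower bounds for arbitrary controllers

A disturbance acting with a fast actuator can reproduce the chattering of a slow one. Let $(S,u,d)$ be a run for $(L_1,\mu_1)$ in which $\tilde u=u+d$ is bounded. For $\mu_2>0$, define

$$d_2=d+g_{\mu_1}*u-g_{\mu_2}*u.\tag{4}$$

Then $\dot S=g_{\mu_2}*u+d_2$. The controller sees the same $S$ and issues the same $u$, so $(S,u,d_2)$ is a closed-loop solution at time scale $\mu_2$. Writing $u=\tilde u-d$, Proposition 1 shows that $d_2$ is Lipschitz and

$$\langle\dot d_2\rangle\le3ML_1+M\langle\tilde u\rangle/\mu_1+\langle(g_{\mu_2}*\tilde u)'\rangle.\tag{5}$$

**Theorem 1.** *Let $g$ have dead time $\theta_0$, and put $c_0=\theta_0^2/2$ and $C_0=5M/\theta_0$. Every controller satisfies the following.*

*(a) $A(L,\mu)\ge c_0L\mu^2$ and $U(L,\mu)\ge\theta_0L\mu$.*

*(b) If $L_2\mu_2\ge C_0U(L_1,\mu_1)$, then $A(L_2,\mu_2)\ge c_0L_1\mu_1^2$.*

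*Proof.* (a) Divide time into intervals of length $D=\theta_0\mu$. On each interval, $v$ is determined by the past. The choices $\dot d=\pm L\mathbf e_1$ give final values of $S$ that differ by $LD^2$, so one of them has norm at least $LD^2/2$. Making that choice on every interval proves the first bound. The final values of $\dot S=v+d$ differ by $2LD$, which gives the second bound in the same way.

(b) Write $U_1=U(L_1,\mu_1)$, which is finite. Suppose that $\mu_2\le\mu_1$. For every run for $(L_1,\mu_1)$, (5) and part (a) give

$$\langle\dot d_2\rangle\le\frac{3MU_1}{\theta_0\mu_1}+\frac{MU_1}{\mu_1}+\frac{MU_1}{\mu_2}\le\frac{C_0U_1}{\mu_2}\le L_2.$$

Thus $A(L_2,\mu_2)\ge A(L_1,\mu_1)\ge c_0L_1\mu_1^2$.

If $\mu_2>\mu_1$, then $L_2\mu_2\ge C_0U_1\ge L_1\mu_1$ implies $L_2\mu_2^2\ge L_1\mu_1^2$, and part (a) applies. ∎

### 3.2. Obstructions for continuous commands

The next result also covers rational actuators of relative degree at least two, without delay.

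**Theorem 2.** *Suppose that $g$ has dead time, or that $g$ is absolutely continuous on $\mathbb R$ and $\dot g$ has bounded variation. Let a controller have $U(L_1,\mu_1)<\infty$ for one pair $(L_1,\mu_1)$.*

*(a) No bound $A\le CL\mu^2$ holds for all $L$ and all small $\mu$.*

*(b) Suppose also that $u$ is uniformly continuous on $[0,\infty)$ in every run for that pair. Then no bound $A\le C\big(L\mu^2+\varphi^{-1}(L\mu)\big)$, with $\varphi$ regular, holds for all $L$ and all small $\mu$.*

*Proof.* We first find a run for $(L_1,\mu_1)$ with $\langle S\rangle>0$. With dead time, Theorem 1(a) supplies one.

In the other case, let $d$ be a triangular wave with slopes $\pm L_1\mathbf e_1$. The function $\dot v=\dot g_{\mu_1}*\tilde u-g_{\mu_1}*\dot d$ is Lipschitz, because each term is the convolution of a bounded function with a kernel of bounded variation. The second differences of $S$ with step $\tau$, taken just before and just after a corner of $d$, therefore differ by at least $2L_1\tau^2-O(\tau^3)$. This estimate is uniform over the corners. For a small fixed $\tau$ it excludes $S\to0$.

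Apply (4) to this run with $\mu_2=\mu$, and let $L(\mu)$ be the right side of (5). Then $A(L(\mu),\mu)\ge\langle S\rangle>0$ for all $\mu$. By Proposition 1, $L(\mu)=O(1/\mu)$ in case (a), and $L(\mu)=o(1/\mu)$ in case (b). In each case the proposed bound tends to zero as $\mu\to0$. ∎

A stronger obstruction applies to the multivariable structure of [1],

$$u=-k_1\Phi_1(S)+z,\qquad\dot z=-k_2\Phi_2(S),\tag{6}$$

where $\Phi_1=\lceil S\rfloor^{1/2}+S$ and $\Phi_2=\frac12\lceil S\rfloor^0+\frac32\lceil S\rfloor^{1/2}+S$. Call a solution *well behaved* if it exists on $[0,\infty)$, the signals $S,\dot S,k_1,k_2$ are bounded, and $k_1$ is Lipschitz.

**Theorem 3.** *Let $n\ge2$, let $g$ have dead time, and let the gains in (6) be generated by any causal law. Suppose that with the ideal actuator $v=u$, every solution satisfies $S\to0$ for every Lipschitz disturbance. Then for every $\mu>0$ there is a smooth disturbance, with $d,\dot d,\ddot d$ as small as desired, for which (1) and (6) have a solution that is not well behaved.*

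*Proof.* *Step 1: keeping $S$ away from zero.* Take $S(0)\neq0$, $\tau=\theta_0\mu/3$ and a small $\rho>0$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Put

$$\psi_j(t)=\psi(t/\tau-j),\qquad I_j=[(j-\tfrac12)\tau,(j+\tfrac12)\tau].$$

We take $d=\sum_{j\ge1}\xi_j\dot\psi_j$. Then $S=Z+\sum_j\xi_j\psi_j$, where $Z(t)=S(0)+\int_0^tv$. Set $\xi_0=0$ and $m_0=\|S(0)\|$, and choose the other vectors as follows.

- For even $j$, choose $\xi_j$ with $\|\xi_j\|\le\rho$ to maximize the distance $m_j$ from $-\xi_j$ to the curve $Z(I_j)$.
- For odd $j$, choose $\xi_j$ with $\|\xi_j\|\le\frac13\min\{\rho,m_{j-1},m_{j+1}\}$ to maximize the distance $m_j$ from $-\xi_j$ to the curve $(Z+\xi_{j-1}\psi_{j-1}+\xi_{j+1}\psi_{j+1})(I_j)$.

The vector $\xi_j$ first acts at time $(j-1)\tau$ and depends on $Z$ only up to time $(j+\frac32)\tau$. The dead time is $3\tau$, so those values are already determined. The construction gives $\|S\|\ge m_j/3$ on $I_j\cap[0,\infty)$.

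Suppose the solution is well behaved. Then all these curves have uniformly bounded length, so their $m$-neighbourhoods have volume $O(m^{n-1})$ as $m\to0$. Since $n\ge2$, such a neighbourhood cannot cover a ball of fixed radius when $m$ is small. Hence $\inf m_j>0$, first over even $j$ and then over odd $j$. It follows that $\inf_t\|S(t)\|>0$.

*Step 2: passing to the ideal actuator.* The maps $\Phi_1,\Phi_2$ are smooth away from zero, so $u$ is Lipschitz on $[0,\infty)$. Then $d_2=d+v-u$ is Lipschitz and $\dot S=u+d_2$. This is a solution with the ideal actuator that does not tend to zero, a contradiction. ∎

### 3.3. Pulse-based adaptive-gain super-twisting design

In view of Theorem 2, we use a command $u=w+u_p$, where $w$ is continuous, $w(0)=0$, and $u_p$ consists of test pulses.

Fix a regular $\varphi$, arbitrary $a_0,T_0>0$, and design constants $\varepsilon\in(0,1)$ and $\Lambda,\Gamma,K>1$. Time is divided into cycles $i=0,1,\dots$, starting at times $t_i$ with $t_0=0$. Cycle $i$ has a *level* $a_i>0$. Put

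$$\beta_i=\varphi(a_i),\qquad P_i(\tau)=\min\{\beta_i\tau,a_i\},\qquad D_i=(i+1)(T_0+a_i/\beta_i).$$

*Test phase.* Hold $w$ constant and apply $u_p(t_i+\tau)=P_i'(\tau)\mathbf e_1$. This pulse has height $\beta_i$ and area at most $a_i$. The phase ends at the first $\tau=h_i>0$ for which

$$\|S(t_i+\tau)-S(t_i)-\tau\dot S(t_i)\|\ge P_i(\tau)/2.\tag{7}$$

Since $S$ is $C^1$, (7) is false for all small $\tau>0$.

*Sliding phase.* Set $u_p=0$ and

$$b_i=P_i(h_i)/h_i,\qquad \omega_i=b_i/h_i,\qquad k_i=\varepsilon^2\omega_i.$$

Let $r(t)$ move straight from $S(t_i+h_i)$ to the origin at speed $b_i$ and then stay there. With $s=S-r$, apply

$$w=z-\sqrt{k_i}\,\lceil s\rfloor^{1/2},\qquad\dot z=-k_i\lceil s\rfloor^0,\tag{8}$$

starting $z$ at the held value of $w$.

*Level update.* The cycle *fails* as soon as one of the following occurs:

- $\|S\|\ge\Gamma a_i$;
- $\|\dot S\|\ge\Lambda\beta_i$ during the test phase;
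- $\|\dot S\|\ge\Lambda b_i$ during the sliding phase.

If it lasts for time $D_i$ without failing, it *expires*. The next cycle starts at once, with

$$a_{i+1}=Ka_i\ \text{ after failure},\qquad a_{i+1}=a_i/2\ \text{ after expiry}.\tag{9}$$

Cycles of length zero are allowed. If a cycle ends before its test is complete, put $b_i=\omega_i=k_i=0$.

Within a cycle, solutions exist by the usual compactness argument for differential inclusions, or by the method of steps when there is dead time. The thresholds prevent escape. The proof below shows that the $t_i$ do not accumulate.

**Remark 2.** The rise time $h_i$ is comparable to $\mu$ when the pulse dominates the disturbance. Otherwise the disturbance can falsify it. The design works because a falsely short rise time can only produce a gain of order $L$.

**Theorem 4.** *There are design constants $\varepsilon,\Lambda,\Gamma,K$ and a constant $C$, all depending only on $M,p,q$, with the following property. For every $n$, every $g$ satisfying Assumption 1 and all $L,\mu>0$, every solution of (1) and (7)–(9) extends to $[0,\infty)$ and satisfies*

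$$\langle S\rangle\le C\big(L\mu^2+\varphi^{-1}(L\mu)\big),\qquad\langle u+d\rangle\le C\big(L\mu+\varphi(L\mu^2)\big),\tag{10}$$

$$\langle v+d\rangle\le CL\mu,\qquad\limsup_{i\to\infty}k_i\le CL.\tag{11}$$

*Proof.* Divide $t$, $S$ and the levels by $\mu$. This replaces $L,k_i,T_0,\varphi(\cdot)$ by $L\mu,k_i\mu,T_0/\mu,\varphi(\mu\,\cdot)$ and preserves the form of the controller. We may therefore take $\mu=1$. For $t<0$, put $w=u_p=0$ and extend $S$ by (1).

Define

$$\delta=\frac1{100M^3},\qquad\eta=2\varepsilon\sqrt\Lambda,\qquad\kappa_i=\min\{a_i,\beta_i\}.$$

Two constants $C_1,C_2\ge1$, depending only on $M$, arise in Step 5. Choose $\Lambda,\varepsilon,\Gamma,K$, in this order, so that

$$\begin{gathered}\Lambda>C_1,\qquad 96M^2\eta\le2^{-q}(\delta/4)^2,\qquad C_2\eta\le2^{-q},\\ \Gamma>\max\{2C_1/\varepsilon^2,\,4C_2\Lambda\},\\ K\ge8\Gamma,\qquad(K/2)^p\ge\Lambda,\qquad K^{p/2}\ge4/\delta.\end{gathered}\tag{12}$$

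A failure multiplies $\kappa_i$ by a factor in $[K^p,K^q]$. An expiry multiplies it by a factor in $[2^{-q},2^{-p}]$.

Let $\ell>0$ be any number such that $\|\dot d\|\le\ell$ on $[t_i-1,\infty)$ for all large $i$. Any positive global Lipschitz constant of $d$ qualifies. Steps 1–6 do not assume that $t_i\to\infty$. The meaning of "large $i$" may depend on the solution.

*Step 1: memory of the actuator.* Define

$$W(t)=\sup_{\theta\ge0}e^{-\theta}\|w(t-\theta)-w(t)\|,\qquad Q(t)=\int_0^\infty e^{-\theta}\|u_p(t-\theta)\|\,d\theta,$$

and write $W_i=W(t_i)$ and $Q_i=Q(t_i)$. Proposition 1 gives

$$\|g*w-w\|\le MW,\qquad\|(g*w)'\|\le MW,\qquad\|g*u_p\|\le MQ.\tag{13}$$

During a sliding phase, $\|\dot s\|\le2\Lambda b_i$. By (8), the increment of $w$ over a time $\sigma$ within cycle $i$ is at most

$$k_i\sigma+2\sqrt{k_i\Lambda b_i\sigma}\le\eta(b_i+\omega_i\sigma).$$

Since $\sigma e^{-\sigma}\le1-e^{-\sigma}$, it follows that within the cycle

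$$W(t_i+\tau)\le e^{-\tau}W_i+(1-e^{-\tau})\eta\omega_i+\eta b_i.\tag{14}$$

Pulse $i$ contributes at most $\kappa_i$ to $Q$. Thus $Q\le Q_i+\kappa_i$ in the cycle, and $Q$ decays at unit exponential rate once the pulse has ended. Consequently,

$$\frac{Q_{i+1}}{\kappa_{i+1}}\le\Big(\frac{Q_i}{\kappa_i}+1\Big)\times\begin{cases}K^{-p}&\text{after failure},\\2^qe^{-(i+1)T_0}&\text{after expiry}.\end{cases}$$

For large $i$, both factors are at most $\delta/4$. A nonnegative sequence that eventually satisfies

$$\alpha_{i+1}\le(\delta/4)(\alpha_i+1)\tag{15}$$

is eventually at most $\delta/2$. Hence $Q_i\le\delta\kappa_i$ for large $i$.

*Step 2: the outcome of any test.* Drop the index on $P,h,b,\omega,\kappa$, and put $P=0$ for negative arguments. The ratio $P(\tau)/\tau$ is nonincreasing, and

$$\kappa\min\{\tau,1\}\le P(\tau)\le\kappa\max\{\tau,1\}.$$

During the test, $W\le W_i$, and earlier pulses contribute at most $MQ_i$ to $v$. The vector inside the norm in (7) therefore equals $(g*P)(\tau)\mathbf e_1+\Delta(\tau)$, where

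$$\|\Delta(\tau)\|\le(\ell+MW_i)\tau^2/2+2MQ_i\tau.\tag{16}$$

Using $\|g\|\le M$ and $0\le P(\tau)-P(\tau-\theta)\le\theta P(\tau)/\tau$, we also have

$$\|(g*P)(\tau)\|\le M\tau P(\tau),\qquad\|(g*P)(\tau)-P(\tau)I\|\le MP(\tau)/\tau.\tag{17}$$

Let $i$ be large and suppose the test is completed. If $h\ge1/(4M)$, then $\omega=P(h)/h^2\le16M^2\kappa$. If $h<1/(4M)$, then $MhP(h)\le P(h)/4$ and $2MQ_ih\le P(h)/8$. In that case (7), (16) and (17) give

$$\omega\le4(\ell+MW_i).\tag{18}$$

Moreover, $b\le\beta_i$ and $b^2=P(h)\omega\le a_i\omega$. So every cycle with large $i$ satisfies

$$\omega_i\le16M^2(\kappa_i+\ell+W_i),\qquad b_i\le\kappa_i+\sqrt{\kappa_i\omega_i}.\tag{19}$$

*Step 3: repeated failures do not build up memory.* Put $R_i=\sqrt{\max\{W_i,\ell\}}$, $\rho_i=\sqrt{\kappa_i}$ and $\gamma=32M^2\eta$. By (14) and (19), for large $i$,

$$W(t_i+\tau)\le e^{-\tau}R_i^2+(1-e^{-\tau})\gamma(R_i^2+\rho_i^2)+\gamma\rho_i(R_i+\rho_i)\le(R_i+\rho_i)^2.\tag{20}$$

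Thus $R_{i+1}\le R_i+\rho_i$ after a failure. For large $i$ we have $e^{-D_i}\le\gamma$, so after an expiry

$$R_{i+1}\le\sqrt\ell+\sqrt{3\gamma}\,(R_i+\rho_i).$$

By (12), $K^{-p/2}\le\delta/4$ and $2^{q/2}\sqrt{3\gamma}\le\delta/4$. In both cases $\alpha_i=\max\{R_i-2\sqrt\ell,0\}/\rho_i$ satisfies (15). Hence, for large $i$,

$$W_i\le R_i^2\le8\ell+\delta\kappa_i/2.\tag{21}$$

*Step 4: tests at high levels are accurate.* Call cycle $i$ *high* if $\kappa_i\ge N\ell$, where $N=\max\{16/\delta,\,192M^2/\varepsilon^2\}$. For a high cycle with large $i$,

$$\max\{\ell,W_i,Q_i\}\le\delta\kappa_i.\tag{22}$$

The case $h_i<1/(4M)$ would give $\omega_i>4M\kappa_i$, contradicting (18). At $\tau=4M$, the pulse response has norm at least $3P/4$ by (17), while $\|\Delta\|\le24M^3\delta\kappa_i\le P/4$. So the test lasts at most $4M$. If it is completed, then

$$\frac{\kappa_i}{4M}\le b_i\le4M\kappa_i,\qquad\frac{\kappa_i}{16M^2}\le\omega_i\le16M^2\kappa_i,\qquad k_i\ge12\ell.\tag{23}$$

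*Step 5: sliding at high levels.* In this step, cycle $i$ is high, $i$ is large, and $C$ denotes constants depending only on $M$. In the sliding phase, $x=k_is$ and $y=z+d$ satisfy (3) with

$$\nu=g*w-w+g*u_p-\dot r.$$

Step 1, (22) and (23) give

$$\|\nu(t_i+\tau)\|\le C\kappa_i(e^{-\tau}+\eta)+\|\dot r\|,\qquad\|\dot r\|\le4M\kappa_i.\tag{24}$$

At the start of this phase, $x=0$ and $\|y\|\le\|\dot S\|+C\kappa_i$. Consider the *entry condition*

$$\|S(t_i)\|\le\Gamma a_i/2,\qquad\|\dot S(t_i)\|\le\kappa_i.\tag{25}$$

*(a) If (25) holds, the cycle expires.* In the test phase, (13) and (22) give $\|\dot S\|\le C\kappa_i$, so $S$ moves by at most $C\kappa_i$. In the sliding phase, Proposition 2 gives $H\le C\kappa_i$. Hence $\|\dot S\|\le C\kappa_i$ and $\|s\|=\|x\|/k_i\le C\kappa_i/\varepsilon^2$.

Up to and including the end of the cycle, we therefore have $\|S\|\le(\Gamma/2+C_1/\varepsilon^2)a_i$. We also have $\|\dot S\|\le C_1\beta_i$ in the test phase and $\|\dot S\|\le C_1b_i$ in the sliding phase. By (12), no threshold is reached.

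*(b) If the cycle expires, then (25) holds for cycle $i+1$.* Here we do not assume (25) for cycle $i$. The thresholds give $\|\dot S\|\le\Lambda b_i$ at the start of the sliding phase, so $H\le C\Lambda\kappa_i$ throughout that phase. The reference $r$ reaches zero within a time $\Gamma a_i/b_i\le\Gamma(a_i/\beta_i+4M)$.

For large $i$, the second half of the cycle thus has $r=0$ and, by (24), $\|\nu\|\le C\eta\kappa_i$. Also $k_iD_i/\kappa_i\ge\varepsilon^2(i+1)T_0/(16M^2)$, which tends to infinity. Proposition 2 now gives $H(t_{i+1})\le C\eta\kappa_i$. Since $\eta^2/\varepsilon^2=4\Lambda$,

$$\|S(t_{i+1})\|\le C_2\Lambda a_i,\qquad\|\dot S(t_{i+1})\|\le C_2\eta\kappa_i.$$

By (12), these bounds imply (25) at level $a_i/2$.

*Step 6: entry after a failure.* Let cycle $i$ be high, with $i$ large, and suppose cycle $i-1$ failed. We first claim that on $J=[t_i-1,t_i]$,

$$\|S\|\le2\Gamma a_{i-1},\qquad\|\dot S\|\le\Lambda\varphi(2a_{i-1}).\tag{26}$$

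Fix $i_0$ with $(i_0+1)T_0>1$. A point of $J$ later than $t_{i_0}$ lies in the closure of a cycle $j$ of positive length, with $i_0\le j<i$. There $\|S\|\le\Gamma a_j$ and $\|\dot S\|\le\Lambda\beta_j$. The cycles $j+1,\dots,i-1$ lie inside $J$, so they all failed. Thus $a_j\le2a_{i-1}$, and (26) holds at that point.

If $J$ contains a point $t\le t_{i_0}$, then all cycles $i_0,\dots,i-1$ failed, so $a_{i-1}=K^{i-1-i_0}a_{i_0}$. For large $i$, the right sides of (26) then exceed the maxima of $\|S\|$ and $\|\dot S\|$ on $[-1,t_{i_0}]$. This proves the claim.

Since $a_i=Ka_{i-1}$, (12) and (26) give $\|S(t_i)\|\le\Gamma a_i/2$ and $\|\dot S(t_i)\|\le\beta_i$. On $J$ we have $W\le2eW_i$ and $Q\le eQ_i$. Comparing $\dot S(t_i)$ with its mean over $J$ gives

$$\begin{aligned}\|\dot S(t_i)\|&\le\|S(t_i)-S(t_i-1)\|+\ell+2eMW_i+(1+e)MQ_i\\&\le4\Gamma a_i/K+11M\delta\kappa_i\le a_i.\end{aligned}\tag{27}$$

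Hence (25) holds.

*Step 7: conclusion.* Consider a high cycle with large index. Its predecessor either failed, or expired and was itself high. Step 6 or Step 5(b) gives (25), so the cycle expires by Step 5(a). The level is therefore halved until a cycle is no longer high. From then on,

$$\kappa_i\le K^qN\ell.\tag{28}$$

Apply this first with a global Lipschitz constant as $\ell$. The levels are bounded, so infinitely many cycles expire, and $t_i\to\infty$. We may now take $\ell=2L$.

Put $\kappa^*=2K^qNL$. By (28), eventually

$$a_i\le a^*=\max\{\kappa^*,\varphi^{-1}(\kappa^*)\},\qquad\beta_i\le\beta^*=\max\{\varphi(\kappa^*),\kappa^*\}.$$

Thus $\langle S\rangle\le\Gamma a^*$ and $\langle\dot S\rangle\le\Lambda\beta^*$. From here on, $C$ depends on $M,p,q$. By Steps 1–3, the quantities $W$, $Q$ and $k_i$ are eventually at most $CL$.

Comparing $\dot S$ with its mean over a unit interval, as in (27), gives $\langle\dot S\rangle\le2\Gamma a^*+CL$. Since $\min\{a^*,\beta^*\}=\kappa^*$, we obtain $\langle\dot S\rangle\le CL$. Finally,

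$$u+d=\dot S+(w-g*w)+u_p-g*u_p,$$

so $\langle u+d\rangle\le\beta^*+CL$. Regularity of $\varphi$ and a return to the original units give (10) and (11). ∎

### 3.4. Attainable specifications and design procedure

Let $\Omega\subset(0,\infty)$ be any nonempty set of possible actuator time scales. A *specification* is a pair of positive functions $F,G$ on $(0,\infty)\times\Omega$ that are regular in $L$, with exponents independent of $\mu$. It is *attainable* if some controller satisfies $A\le CF$ and $U\le CG$ on this set, for some constant $C$.

**Theorem 5.** *Let $g$ have dead time. A specification $(F,G)$ is attainable if and only if there are a regular function $\varphi$ and a constant $C$ such that*

$$L\mu^2+\varphi^{-1}(L\mu)\le CF(L,\mu),\qquad L\mu+\varphi(L\mu^2)\le CG(L,\mu)\tag{29}$$

*for all $L>0$ and $\mu\in\Omega$. In that case the law (7)–(9) attains it with*

$$\varphi(a)=\inf_{\mu\in\Omega}G(a/\mu^2,\mu).\tag{30}$$

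*Proof.* Sufficiency follows from Theorem 4. For necessity, suppose that $A\le BF$ and $U\le BG$, with $B\ge1$. Define $\varphi$ by (30).

If $L\mu>C_0B\varphi(a)$, there is a pair $(L_1,\mu_1)$ with $L_1\mu_1^2=a$ and $C_0U(L_1,\mu_1)\le L\mu$. Theorem 1(b) therefore gives

$$L\mu>C_0B\varphi(a)\quad\Longrightarrow\quad BF(L,\mu)\ge c_0a.\tag{31}$$

The function $\varphi$ inherits the inequalities of Definition 1 from $G$. If it vanished at one point, it would vanish everywhere, and (31) would force $F=\infty$. So $\varphi$ is positive and regular.

Taking $a=\varphi^{-1}\big(L\mu/(2C_0B)\big)$ in (31) yields $\varphi^{-1}(L\mu)\le CF$. The inequality $\varphi(L\mu^2)\le G$ holds by (30). Theorem 1(a) supplies the two remaining terms of (29). ∎

The design procedure is as follows.

*Step 1.* Choose the permitted chattering $G$ and compute $\varphi$ from (30).

*Step 2.* Check that $\varphi>0$ and that (29) holds. If this fails, no causal controller meets the specification.

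*Step 3.* Choose the constants by (12) and apply (7)–(9).

**Remark 3.** The lower bounds allow the controller to know $g$, whereas the design uses only $M$. Knowing the actuator's exact shape therefore improves only the constants.

## 4. Examples

The examples are analytical, and $g$ is assumed to have dead time.

**Example 1 (a wrong design value for $L$).** Fix $L_0>0$. Suppose a controller performs at this value as a correctly tuned super-twisting law does:

$$A(L_0,\mu)\le BL_0\mu^2,\qquad U(L_0,\mu)\le BL_0\mu\qquad(\mu>0).$$

Then, for all $L$ and $\mu$,

$$A(L,\mu)\ge c\,L\mu^2\Big(1+\frac L{L_0}\Big),\qquad U(L,\mu)\ge c\,\mu\big(L+\sqrt{LL_0}\big),$$

where $c>0$ depends only on $B,M,\theta_0$. For the first bound, apply Theorem 1 with $(L_1,\mu_1)=\big(L_0,L\mu/(C_0BL_0)\big)$ and $(L_2,\mu_2)=(L,\mu)$. For the second, apply it with $(L_1,\mu_1)=(L,\mu)$ and $(L_2,\mu_2)=\big(L_0,C_0U(L,\mu)/L_0\big)$, when $U(L,\mu)$ is finite. Theorem 4 with $\varphi(a)=\sqrt{L_0a}$ attains both orders at once.

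So when $L\ll L_0$, adaptation can lower the chattering from $L_0\mu$ to the geometric mean $\sqrt{LL_0}\,\mu$, and no further. When $L\gg L_0$, the error must grow quadratically in $L$.

**Example 2 (a known range for $\mu$).** Suppose that $A\le C_AL\mu^2$ and $U\le C_UL\mu$ for all $L>0$ and all $\mu\in[\mu_-,\mu_+]$. Theorem 1(b), with $\mu_1=\mu_+$ and $\mu_2=\mu_-$, gives

$$C_AC_U\ge\frac{c_0}{C_0}\,\frac{\mu_+}{\mu_-}.$$

Conversely, take $\varphi(a)=a/T$ with $T\in[\mu_-,\mu_+]$. Theorem 4 gives $C_A=CT/\mu_-$ and $C_U=C\mu_+/T$, where $C$ depends only on $M$. The ratio $\mu_+/\mu_-$ can thus be divided freely between accuracy and chattering, but the product of the two losses cannot be of smaller order.

Taking $L=L_0$ in Example 1, or $\mu_-=\mu_+$ in Example 2, shows that knowing either parameter removes the loss.

## 5. Conclusion

For a disturbed integrator driven through an actuator with dead time, we have determined which regular specifications of ultimate error and chattering are attainable when the disturbance rate and the actuator speed are both unknown. Up to constants, the optimal specifications form one family indexed by a function $\varphi$. An adaptive-gain super-twisting law with test pulses attains every member of the family. A uniformly continuous command attains none of them over all time scales.

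The results do not bound transients or cover measurement noise or state-dependent disturbances. The switching logic uses $\dot S$, chattering is measured by amplitude rather than energy, and the constants in (12) are conservative. Practical tuning of the law remains to be studied.
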